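\documentclass[onecolumn,12pt]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm,cite}

\renewcommand{\thesection}{\arabic{section}}
\renewcommand{\thesubsection}{\arabic{section}.\arabic{subsection}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{definition}{Definition}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\KK}{\mathbb{K}}
\newcommand{\FF}{\overline{\mathbb{F}}}
\DeclareMathOperator{\Ker}{Ker}
\DeclareMathOperator{\Img}{Im}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{Observability, Detectability and the Number of Sensors for Linear Discrete-Time Systems with Unmeasured Multiplicative Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
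\maketitle

\begin{abstract}
This paper studies how many sensors are needed to observe and to stabilize a linear discrete time-invariant system driven by $r$ multiplicative noises that are not measured. The noise is i.i.d.\ with finite variance and has a density. The plant is not assumed to be generic. Put $\nu=\max\{m,r\}+r(r+1)$. If some $m$ sensors make the system exactly observable, then $\nu$ suitably chosen sensors, and almost any $\nu+1$ sensors, admit a rational observer that recovers the state in finite time for almost every initial state and input. If the system is mean square stabilizable and some $m$ sensors make it exactly detectable, then $\nu$ suitably chosen sensors admit a stabilizing output feedback; under exact observability, almost any $\nu+1$ sensors do. This feedback is periodic, randomized, globally Lipschitz, and robust to process and measurement disturbances. The quadratic growth in $r$ cannot be avoided. For observers, $\nu$ is optimal whenever $m\ge r$. For stabilization, if the noise density is bounded below on some cube, then $m+r^2$ sensors can be necessary even when arbitrary nonlinear controllers are allowed.
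\end{abstract}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

In deterministic linear system theory, observability and detectability serve two purposes. In analysis, they are the hypotheses of the Lyapunov theorem. In synthesis, they provide observers and, together with stabilizability, stabilizing output feedback. Both roles carry over to time-varying systems \cite{AM}. For systems with multiplicative noise, the corresponding notions are exact observability and exact detectability \cite{ZC,Damm,Li}. Zhang, Zheng and Chen \cite{ZZC} developed them for discrete time-varying systems, proved Lyapunov-type theorems and the invariance of detectability under output feedback, and anticipated applications to control and filter design.

The synthesis role meets an obstacle already in the time-invariant case. Exact observability distinguishes a nonzero state from the zero state. By subtraction it also distinguishes two states driven by the \emph{same} noise. In practice the noise is not measured, and a wrong state combined with a wrong noise may explain the output perfectly.

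Several partial answers are known. Linear compensators are governed by coupled Riccati-type equations in which estimation and control do not separate \cite{DeK,GGLS}. For It\^o systems, Mellone and Scarciotti \cite{MS} use a separation principle under the idealization that the Brownian motion is available, and obtain approximate solutions by estimating its increments a posteriori. An unknown-input observer \cite{Hautus} can discard every direction that the noise may excite, but it needs a sensor for each of them, and a single multiplicative noise can excite the whole state space. For a scalar plant with multiplicative observation noise, Ding, Peres, Ranade and Zhai \cite{DPRZ} showed that nonlinear controllers can outperform linear ones, and that all controllers fail when the plant is sufficiently unstable. Thus stabilizability and exact detectability do not suffice by themselves.

This paper measures how far they are from sufficing. We show that for every plant the deficit is made up by a number of constant linear sensors that depends only on the number $r$ of noises. To our knowledge, no such bound has appeared before. Throughout, we put
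\begin{equation}\label{eq:nu}
\nu=\max\{m,r\}+r(r+1),
\end{equation}
and the noise is assumed to be i.i.d., with finite variance and a density.

Firstly, suppose that some $m$ sensors make the system exactly observable. We prove that, with $\nu$ suitable sensors or almost any $\nu+1$ sensors, the state is eventually a rational function of a finite window of inputs and outputs, for almost every initial state and input (Theorem~\ref{thm:obs}). Only the sensors are generic in the second statement. The plant may have any structure, and the noise itself need not be identifiable.

Secondly, we prove a separation theorem (Theorem~\ref{thm:sep}). If the system is stabilizable by state feedback and some $m$ sensors make it exactly detectable, then $\nu$ suitable sensors admit a stabilizing output feedback. Under exact observability, almost any $\nu+1$ sensors do. The controller uses an independent dither, works for every initial state, is globally Lipschitz, and tolerates process and measurement disturbances. Linear compensators satisfy no bound of this kind (Example~\ref{ex:lin}).

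Thirdly, we prove lower bounds. A count of equations against unknowns suggests that about $r$ additional sensors should be enough, and for observers this is correct if the sensors may vary in time (Proposition~\ref{prop:tv}). For constant sensors it is false. Observers can require $m+r(r+1)$ sensors (Theorem~\ref{thm:lowobs}), so $\nu$ is the exact worst case when $m\ge r$. If the noise density is bounded below on a cube, stabilization by arbitrary nonlinear controllers can require $m+r^2$ sensors (Theorem~\ref{thm:lowstab}).

Some of the ideas have well-known precedents. The algebraic view of observability comes from \cite{Sontag,DF}. Generic observability of deterministic systems with known inputs is studied in \cite{Aeyels,GK}. The noise is read off output increments in \cite{MS}, and controllers that alternate between probing and regulating appear in \cite{ST}. The proof of Theorem~\ref{thm:lowstab} borrows from \cite{DPRZ} the device of giving the controller side information that confines the unknown state to an interval.

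Section~\ref{sec:obs} treats exact observability and observers. Section~\ref{sec:sep} treats exact detectability and output feedback. The lower bounds are in Section~\ref{sec:low}. Section~\ref{sec:com} lists what remains open, and Section~\ref{sec:con} concludes.

\textit{Notation:} $|\cdot|$: the Euclidean norm of a vector or the Frobenius norm of a matrix. $\|z\|_2=(E|z|^2)^{1/2}$. $[H;C]$: the matrix $H$ stacked on $C$. $\diag(\zeta)$: the diagonal matrix with diagonal $\zeta$. $e_i$: the $i$th coordinate vector. $l^2_{\mathcal F}$: the square integrable $\mathcal F$-measurable random vectors. A sensor is one row of an output matrix. ``Almost every'' (a.e.) refers to Lebesgue measure.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Exact Observability and Related Observer Theorems}\label{sec:obs}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

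In this section we first construct one output matrix that admits an observer. We then deform it to reach almost all output matrices with one more row.

\subsection{Exact Observability Along Sample Paths}

Consider the system
\begin{equation}\label{eq:sys}
\left\{
\begin{aligned}
x_{k+1}&=Fx_k+Mu_k+\sum_{j=1}^r(G_jx_k+N_ju_k)w_k^j,\\
y_k&=Hx_k,\qquad k=0,1,2,\dots,
\end{aligned}
\right.
\end{equation}
with $x_k\in\R^n$, $u_k\in\R^p$ and $r\ge1$. The case $p=0$, without input, is allowed. The vectors $w_k=(w_k^1,\dots,w_k^r)^T$ are i.i.d., with mean zero, identity covariance and a density $\varphi$. We write
\begin{gather*}
A(w)=F+\sum_jw^jG_j,\qquad B(w)=M+\sum_jw^jN_j,\\
\Phi_{l,k}=A(w_{l-1})\cdots A(w_k),\quad \Phi_{k,k}=I,\qquad
\Gamma_k=[\,G_1x_k+N_1u_k,\ \dots,\ G_rx_k+N_ru_k\,].
\end{gather*}
Then $x_{k+1}=A(w_k)x_k+B(w_k)u_k=Fx_k+Mu_k+\Gamma_kw_k$.

A subspace is called \emph{invariant} if $F,G_1,\dots,G_r$ all map it into itself. Let $\mathcal U(H)$ be the largest invariant subspace of $\Ker H$. Let $\mathcal W$ be the smallest invariant subspace containing the columns of $M,N_1,\dots,N_r$. As in the deterministic theory, both are determined by the products of at most $n-1$ of the matrices $F,G_j$. These products are the coefficients of the polynomials $\Phi_{i,0}$, $i<n$. Hence $\mathcal U(H)$ is the set of initial states whose uncontrolled output vanishes a.s., and it is the kernel of the Gramian
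\[
\mathcal O(H)=\sum_{i=0}^{n-1}E\,[\Phi_{i,0}^TH^TH\Phi_{i,0}].
\]

A system without input is exponentially stable in mean square (ESMS) if $\|x_k\|_2\le\beta\lambda^k|x_0|$ for some $\beta\ge1$, $\lambda\in(0,1)$ and all $x_0$, $k$. The following notions are standard \cite{Li,ZZC}.

\begin{definition}
For the plant (\ref{eq:sys}), an output matrix $H$ is exactly observable if $\mathcal U(H)=\{0\}$. It is exactly detectable if the uncontrolled system restricted to $\mathcal U(H)$ is ESMS. The plant is stabilizable if some feedback $u_k=Kx_k$ makes it ESMS.
\end{definition}

A matrix with polynomial entries has its maximal, or generic, rank at a.e.\ point. This gives a pathwise substitute for the Cayley--Hamilton theorem.

\begin{lemma}\label{lem:CH}
For a.e.\ $(w_0,\dots,w_{n-1})$ the following hold.

(i) If $\mathcal W=\R^n$, then $\Img\Phi_{n,0}\subset\sum_{i=0}^{n-1}\Img\,\Phi_{n,i+1}B(w_i)$.

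(ii) If $H$ is exactly observable, then $\bigcap_{i=0}^{n-1}\Ker H\Phi_{i,0}\subset\Ker\Phi_{n,0}$.
\end{lemma}

\begin{IEEEproof}
For $0\le L\le k$ put $R_k^L=\sum_{i=k-L}^{k-1}\Img\,\Phi_{k,i+1}B(w_i)$. Its dimension equals a.e.\ a constant $\rho_L$ that does not depend on $k$. Moreover,
\[
R_k^L\subset R_k^{L+1},\qquad R_{k+1}^{L+1}=A(w_k)R_k^L+\Img B(w_k).
\]
So $\rho_L$ is nondecreasing, and $\rho_L=\rho_{L+1}$ implies $\rho_{L+1}=\rho_{L+2}$. Hence $\rho_L=\rho_n$ for $L\ge n$, and a.e.
\[
\Phi_{2n,n}R_n^n\subset R_{2n}^{2n}=R_{2n}^n .
\]
By Fubini's theorem, for a.e.\ $(w_n,\dots,w_{2n-1})$ this inclusion holds for a.e.\ $(w_0,\dots,w_{n-1})$. The subspace $\{x:\Phi_{2n,n}x\in R_{2n}^n\}$ does not depend on the latter variables. It therefore contains all coefficients of the polynomial columns of $\Phi_{n,i+1}B(w_i)$, $0\le i<n$. These coefficients span $\mathcal W=\R^n$. Shifting time by $n$ gives (i).

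For (ii), apply (i) to $F^T$, $G_j^T$, $M=H^T$, $N_j=0$. Then reverse the order of the $w_i$ and take orthogonal complements.
\end{IEEEproof}

Assertion (ii) is an equality of two generic ranks. It thus remains true when the $w_i$ are indeterminates and the kernels are taken over any field containing $\R(w_0,\dots,w_{n-1})$.

We now regard the entries of $\omega=(x_0,u_0,w_0,u_1,w_1,\dots)$ as indeterminates, so that $x_k$, $y_k$ and $\Gamma_k$ are polynomials in $\omega$. Let $\FF$ be an algebraic closure of $\R(\omega)$. We use three standard facts from algebra.
\begin{itemize}
\item[(F1)] A chain of prime ideals of $\R[X_1,\dots,X_n]$ has at most $n$ strict inclusions.
\item[(F2)] If $\KK$ is a subfield of $\FF$, then an element fixed by all automorphisms of $\FF$ over $\KK$ belongs to $\KK$.
\item[(F3)] The transcendence degree over $\R$ of finitely many real polynomials equals the generic rank of their Jacobian matrix.
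\end{itemize}

\begin{lemma}\label{lem:stat}
The real polynomial relations among the entries of $(x_k,u_k,w_k,u_{k+1},w_{k+1},\dots)$ are the same for all $k\ge n$.
\end{lemma}

\begin{IEEEproof}
Let $\mathfrak p_k$ be the prime ideal of real polynomials $f$ with $f(x_k)\equiv0$. Substituting $(x_1,u_1,w_1,\dots)$ for $\omega$ turns $x_k$ into $x_{k+1}$, so $\mathfrak p_k\subset\mathfrak p_{k+1}$. Also, $f\in\mathfrak p_{k+1}$ if and only if all coefficients of $f(A(w)x+B(w)u)$, viewed as a polynomial in $(u,w)$, lie in $\mathfrak p_k$. Thus $\mathfrak p_k$ determines $\mathfrak p_{k+1}$, and (F1) gives $\mathfrak p_k=\mathfrak p_n$ for $k\ge n$. The lemma follows because $u_k,w_k,u_{k+1},\dots$ do not occur in $x_k$.
\end{IEEEproof}

\subsection{Observer Theorems under Exact Observability}

Let $Y_k=(y_{k-n},\dots,y_k,u_{k-n},\dots,u_{k-1})$ be the data in the last window.

\begin{definition}\label{def:rec}
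The output matrix $H$ is reconstructing if there are a homogeneous polynomial $Q$ and a vector $P$ of homogeneous polynomials of degree $\deg Q+1$ such that, as polynomials in $\omega$,
\begin{equation}\label{eq:rec}
Q(Y_k)\,x_k\equiv P(Y_k),\qquad Q(Y_k)\not\equiv0,\qquad k\ge2n .
\end{equation}
\end{definition}

Put $\psi=P/Q$ where $Q\ne0$, and $\psi=0$ elsewhere. For a.e.\ initial state and input, (\ref{eq:rec}) gives $x_k=\psi(Y_k)$ a.s.\ for each $k\ge2n$. So $\psi$ is a deadbeat observer that does not use the noise.

\begin{remark}\label{rem:field}
Let $\KK=\R(Y_{2n})$ be the field generated by the entries of $Y_{2n}$. Then $H$ is reconstructing as soon as the entries of $x_{2n}$ lie in $\KK$. Indeed, clear denominators to get $Q(Y_{2n})x_{2n}\equiv P(Y_{2n})$. The entries of $Y_{2n}$ and $x_{2n}$ are linear in $(x_0,u_0,u_1,\dots)$, so we may pass to homogeneous components. Lemma~\ref{lem:stat} then gives (\ref{eq:rec}) for all $k\ge2n$. Note also that the reconstructing matrices of a given size form a Borel set, since the condition is semialgebraic for each value of $\deg Q$.
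\end{remark}

\begin{definition}\label{def:cal}
An exactly observable $H$ is calibrating if its row space contains the rows of
\[
D,\quad DF,\quad DG_1,\quad\dots,\quad DG_r
\]
for some real matrix $D$ such that $D\Gamma_n$ and $\Gamma_n$ have the same generic rank.
\end{definition}

By Lemma~\ref{lem:stat}, the rank condition then holds for $\Gamma_k$ for all $k\ge n$. It is satisfied by a.e.\ $D\in\R^{r\times n}$, because a.e.\ such $D$ is injective on a given subspace of dimension at most $r$. The rank of $\Gamma_n$ may be less than $r$, in which case even the full state does not determine the noise.

\begin{proposition}\label{prop:cal}
A calibrating matrix is reconstructing.
\end{proposition}

\begin{IEEEproof}
Take an automorphism of $\FF$ over $\KK$ and denote its action by a prime. Let $n\le k<2n$. The entries of $D\Gamma_k$ and of
\[
D\Gamma_kw_k=Dx_{k+1}-DFx_k-DMu_k
\]
lie in $\KK$. Hence $D\Gamma_k'=D\Gamma_k$ and $D\Gamma'_k(w'_k-w_k)=0$. Automorphisms preserve ranks, so $\Ker D\Gamma_k'=\Ker\Gamma_k'$ and therefore $\Gamma_k'w_k'=\Gamma_k'w_k$. Since $u_k'=u_k$, we obtain
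\[
x'_{k+1}=A(w_k)x'_k+B(w_k)u_k .
\]
Thus $x_k-x_k'=\Phi_{k,n}(x_n-x_n')$ and $H(x_k-x_k')=0$ for $n\le k\le2n$. Lemma~\ref{lem:CH}(ii) gives $x_{2n}'=x_{2n}$. Now apply (F2) and Remark~\ref{rem:field}.
\end{IEEEproof}

Calibration is in general destroyed by a small perturbation of the sensors. The next proposition shows that reconstruction survives, at the price of one more row.

\begin{proposition}\label{prop:gen}
Let $\mathcal H$ be an affine space of output matrices that contains a calibrating matrix $H_*$. Then $[H;h]$ is reconstructing for a.e.\ $(H,h)\in\mathcal H\times\R^{1\times n}$.
\end{proposition}

\begin{IEEEproof}
The statement does not involve the law of the noise. We give the entries of $\omega$ independent standard Gaussian laws, which does not change the Gramian, and put $\mathcal E_k=\Img\Gamma_k$. For $k-L\ge n$, let $V_k^L$ be the set of end points $\delta_k$ of the solutions of the variational system
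\begin{equation}\label{eq:var}
\delta_{i+1}=A(w_i)\delta_i+\Gamma_i\eta_i\quad(k-L\le i<k),\qquad H\delta_i=0\quad(k-L\le i\le k),
\end{equation}
in which the $\eta_i\in\R^r$ are free. Then
\begin{equation}\label{eq:Vrec}
V_k^{L+1}\subset V_k^L,\qquad V_{k+1}^{L+1}=\big(A(w_k)V_k^L+\mathcal E_k\big)\cap\Ker H .
\end{equation}
Consider the linear maps that send $\delta_{k-L}$ and the $\eta_i$ to $((H\delta_i)_i,\delta_k)$ and to $(H\delta_i)_i$. The dimension of $V_k^L$ is the difference of their ranks, and their entries are polynomials in $H$ and $(x_{k-L},u_{k-L},w_{k-L},\dots)$. By Lemma~\ref{lem:stat}, $\dim V_k^L$ equals a.s.\ a constant $\gamma_L(H)$ that does not depend on $k$. By (\ref{eq:Vrec}), $\gamma_L$ is nonincreasing in $L$, and $\gamma_L=\gamma_{L+1}$ implies $\gamma_{L+1}=\gamma_{L+2}$. So $\gamma_L(H)=\gamma_n(H)$ for $L\ge n$.

\emph{Step 1: continuation.} Suppose that $H$ is a.s.\ injective on $\mathcal E_k$, and let $L\ge n$. Let $V'$ consist of those $\delta\in V_k^L$ with $A(w_k)\delta\in\Ker H\oplus\mathcal E_k$. Taking the $\Ker H$ component of $A(w_k)\delta$ maps $V'$ linearly onto $V_{k+1}^{L+1}$. The latter space has a.s.\ the same dimension as $V_k^L$, so $V'=V_k^L$. That is,
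\begin{equation}\label{eq:cont}
A(w_k)V_k^L\subset V_{k+1}^{L+1}+\mathcal E_k\qquad\text{a.s.}
\end{equation}

\emph{Step 2: $\gamma_n(H)=0$ for all $H$ near $H_*$.} Let $D$ be as in Definition~\ref{def:cal}. The generic ranks of $H\Gamma_n$ and $\Gamma_n$ agree at $H=H_*$, hence in a neighborhood of $H_*$. Step~1 applies in this neighborhood.

Suppose that $H_j\to H_*$ in the neighborhood and $\gamma_n(H_j)\ge1$. For each $j$ choose a unit vector $\delta^j_{2n}$ in the space $V_{2n}^n$ of $H_j$, as a Borel function of $x_0$ and $(u_i,w_i)_{i<2n}$. By (\ref{eq:cont}) it can a.s.\ be continued so that
\[
\delta^j_{k+1}=A(w_k)\delta_k^j+\epsilon^j_k,\qquad\epsilon_k^j\in\mathcal E_k,\qquad H_j\delta_k^j=0,\qquad k\ge2n .
\]
Fix $\omega$ outside a null set and let $j\to\infty$. Since $H_*$ is injective on $\mathcal E_k$, the $H_j$ are uniformly injective on $\mathcal E_k$ for large $j$. The identity $H_j\epsilon_k^j=-H_jA(w_k)\delta^j_k$ then shows, by induction on $k$, that $\delta_k^j$ is bounded in $j$. Hence $H_*\delta_k^j\to0$. By calibration,
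\[
D\epsilon_k^j=D\delta^j_{k+1}-DA(w_k)\delta_k^j\to0 ,
\]
and so $\epsilon_k^j\to0$, as $D$ is injective on $\mathcal E_k$. It follows that $H_*\Phi_{k,2n}\delta_{2n}^j\to0$ a.s. By dominated convergence this limit also holds in mean square. But $\delta_{2n}^j$ is independent of $w_{2n},w_{2n+1},\dots$, so
\[
\sum_{k=2n}^{3n-1}E|H_*\Phi_{k,2n}\delta^j_{2n}|^2=E\big[(\delta_{2n}^j)^T\mathcal O(H_*)\delta_{2n}^j\big]\ge\lambda_{\min}(\mathcal O(H_*))>0 .
\]
This is a contradiction.

\emph{Step 3: $\gamma_n(H)=0$ for a.e.\ $H\in\mathcal H$.} The two ranks that determine $\dim V_{2n}^n$ take their generic values for a.e.\ $(H,\omega)$. So $\gamma_n$ is constant outside a null subset of $\mathcal H$. By Step~2 the constant is zero.

\emph{Step 4: the last row.} Fix $H$ with $\gamma_n(H)=0$. A variation of $\omega$ in the kernel of the differential of $Y_{2n}$ gives a solution of (\ref{eq:var}) on $[n,2n]$. For a.e.\ $\omega$ it is therefore in the kernel of the differential of $x_{2n}$. By (F3), the entries of $x_{2n}$ are algebraic over $\KK$. So the vector $x_{2n}$ has finitely many conjugates $x'$ over $\KK$.

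For each $x'\ne x_{2n}$, the real rows $h$ with $h(x'-x_{2n})=0$ form a proper subspace. If $h$ avoids these subspaces, every automorphism over $\KK(hx_{2n})$ fixes $x_{2n}$. By (F2) and Remark~\ref{rem:field}, $[H;h]$ is reconstructing. Fubini's theorem completes the proof.
\end{IEEEproof}

\begin{theorem}[Observer Theorem]\label{thm:obs}
Suppose that $H_0\in\R^{m\times n}$ is exactly observable, and let $\nu$ be given by (\ref{eq:nu}). Then each of the following output matrices is reconstructing and exactly observable:

(i) some matrix with $\nu$ rows;

(ii) $[H_0;C]$ for some $C$ with $r(r+2)$ rows;

(iii) a.e.\ matrix with $\nu+1$ rows;

(iv) $[H_0;C]$ for a.e.\ $C$ with $(r+1)^2$ rows.
\end{theorem}

\begin{IEEEproof}
Exact observability means $\det\mathcal O(H)\ne0$. Among the matrices with a given number of rows, at least $m$, it therefore holds a.e. So we can choose an exactly observable $H_1$ with $\max\{m,r\}$ rows whose first $r$ rows $D$ satisfy the rank condition of Definition~\ref{def:cal}. The matrices
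\[
[H_1;DF;DG_1;\dots;DG_r]\qquad\text{and}\qquad[H_0;D;DF;DG_1;\dots;DG_r]
\]
are calibrating. Proposition~\ref{prop:cal} gives (i) and (ii). Proposition~\ref{prop:gen} gives (iii) with $\mathcal H=\R^{\nu\times n}$, and (iv) with $\mathcal H=\{[H_0;C]:C\in\R^{r(r+2)\times n}\}$.
\end{IEEEproof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Exact Detectability and Related Separation Theorems}\label{sec:sep}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

The observer $\psi$ cannot simply be combined with a state feedback. Its denominator may vanish along the closed loop, and near its poles it is sensitive to measurement errors. In this section we remove both defects.

\subsection{Robust Output Feedback}

Consider the disturbed system
\begin{equation}\label{eq:dist}
x_{k+1}=A(w_k)x_k+B(w_k)u_k+d_k,\qquad y_k=Hx_k+v_k .
\end{equation}
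The controller may use a dither $\xi_k$ that is uniform on $[-1,1]^p$ and independent of $w_k$. We fix a filtration $\{\mathcal F_k\}_{k\ge-1}$ such that $(w_k,\xi_k)$ is $\mathcal F_k$-measurable and independent of $\mathcal F_{k-1}$. We allow any $x_0\in l^2_{\mathcal F_{-1}}$, $d_k\in l^2_{\mathcal F_k}$ and $v_k\in l^2_{\mathcal F_{k-1}}$.

\begin{definition}\label{def:rob}
A Lipschitz controller of period $T$ is a law
\[
u_{lT+k}=g_k(y_{lT},\dots,y_{lT+k};\,\xi_{lT},\dots,\xi_{lT+k}),\qquad0\le k<T,\quad l\ge0,
\]
where each $g_k$ is continuous and, as a function of the outputs, is positively homogeneous of degree one and globally Lipschitz uniformly in the dither. The matrix $H$ admits robust stabilization if, for some such controller and some $\beta\ge1$, $\lambda\in(0,1)$, all solutions of (\ref{eq:dist}) satisfy
\begin{equation}\label{eq:iss}
\|x_k\|_2+\|u_k\|_2\le\beta\lambda^k\|x_0\|_2+\beta\sum_{i=0}^k\lambda^{k-i}\big(\|d_i\|_2+\|v_i\|_2\big).
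\end{equation}
\end{definition}

An ESMS linear system with a disturbance $d_k$ satisfies an estimate of the form (\ref{eq:iss}). This follows from the variation of constants formula, since $d_i$ is independent of $\Phi_{k,i+1}$. The next lemma is also standard, and we include its short proof.

\begin{lemma}\label{lem:lq}
Suppose that for each $x_0\in\R^n$ there is a control for (\ref{eq:sys}) such that $(x_k,u_k)$ is independent of $w_k$ for each $k$ and $\sum_kE(|x_k|^2+|u_k|^2)<\infty$. Then the plant is stabilizable.
\end{lemma}

\begin{IEEEproof}
Define symmetric matrices by $X_0=0$ and
\[
x^TX_{l+1}x=\min_u\big\{|x|^2+|u|^2+E\,[(A(w)x+B(w)u)^TX_l(A(w)x+B(w)u)]\big\}.
\]
They increase, and $x_0^TX_lx_0$ is at most the given cost. So they converge to some $X\ge I$. The minimizer $u=Kx$ for $X$ satisfies
\[
X=I+K^TK+E\,[(A(w)+B(w)K)^TX(A(w)+B(w)K)].
\]
Hence $E[x_k^TXx_k]$ decays geometrically in the closed loop.
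\end{IEEEproof}

The following lemma replaces a measurable law by a Lipschitz law, uniformly over the initial states.

\begin{lemma}\label{lem:approx}
Let $S$ be a compact metric space, and let $\alpha\mapsto(Y^\alpha,U^\alpha)$ be a mean square continuous family of square integrable random vectors indexed by $S$. Let $\xi$ take values in a cube. Suppose that $U^\alpha=f(Y^\alpha,\xi)$ a.s.\ for each $\alpha$, where $f$ is Borel and positively homogeneous of degree one in its first argument. Then for each $\varepsilon>0$ there is a polynomial map $\pi$ such that
\[
g(Y,\xi)=|Y|\,\pi(Y/|Y|,\xi),\qquad g(0,\xi)=0,
\]
satisfies $\max_\alpha\|g(Y^\alpha,\xi)-U^\alpha\|_2<\varepsilon$. Every such $g$ is globally Lipschitz in $Y$, uniformly in $\xi$.
\end{lemma}

\begin{IEEEproof}
The function $g$ is continuous and its $Y$-gradient is bounded on $Y\ne0$. This proves the last assertion. Hence the risk $R_g(\alpha)=E|g(Y^\alpha,\xi)-U^\alpha|^2$ is continuous in $\alpha$. It is also convex in $g$.

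Suppose that the first assertion fails. Then the convex set $\{\chi\in C(S):\chi\ge R_g\text{ for some }g\}$ misses the open convex set $\{\chi:\max\chi<\varepsilon^2\}$. A functional separating them is positive, because the second set is stable under subtraction of nonnegative functions. So there is a probability measure $\mu$ on $S$ with $\int R_g\,d\mu\ge\varepsilon^2$ for all $g$.

On the product of the unit sphere and the cube, define the finite measure
\[
\tilde\mu(\mathcal B)=\int E\big[\,|Y^\alpha|^2;\ Y^\alpha\ne0,\ (Y^\alpha/|Y^\alpha|,\xi)\in\mathcal B\,\big]\,d\mu(\alpha).
\]
By homogeneity, $f\in L^2(\tilde\mu)$ and $\int R_g\,d\mu=\int|\pi-f|^2d\tilde\mu$. Since $\tilde\mu$ has compact support, polynomials are dense in $L^2(\tilde\mu)$. This is a contradiction.
\end{IEEEproof}

\begin{proposition}\label{prop:stab}
Suppose that the plant is stabilizable, that $\mathcal W=\R^n$, and that $H$ is reconstructing and exactly observable. Then $H$ admits robust stabilization.
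\end{proposition}

\begin{IEEEproof}
\emph{Step 1: all initial states.} We claim that for every fixed initial state and every $k\ge2n$, $Q(Y_k)$ is a nonzero polynomial in the inputs and noises. Choose a value of $\omega$ at which $Q(Y_k)\ne0$ and Lemma~\ref{lem:CH}(i) holds. If the initial state is changed, that lemma lets us change $u_0,\dots,u_{n-1}$ so that $x_n$ stays the same. Then $Y_k$ stays the same, which proves the claim.

\emph{Step 2: an ideal controller.} Let $d=v=0$, let $x_0\ne0$ be deterministic, and let $K$ be a stabilizing gain. Put $s=|(y_0,\dots,y_{n-1})|$ and
\[
u_k^*=\begin{cases}0,&k<n,\\ 2^{-k}s\,\xi_k,&n\le k<3n,\\ K\psi(Y_k)+2^{-k}s\,\xi_k,&k\ge3n.\end{cases}
\]
Denote the resulting trajectory by $x^*,y^*$. By induction, $u_k^*=f_k(y_0^*,\dots,y_k^*;\xi_0,\dots,\xi_k)$, where $f_k$ is Borel, does not depend on $x_0$, and is positively homogeneous of degree one in the outputs.

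By exact observability, $s^2$ is a nonzero polynomial in the noise, so $s>0$ a.s. Conditionally on $w_0,\dots,w_{n-1}$, the state $x_n^*$ is fixed, and the vector $(u^*_i,w_i)_{n\le i<k}$ has a density. Step~1, with time origin $n$, gives $\psi(Y_k)=x_k^*$ a.s.\ for $k\ge3n$. Thus
\[
u_k^*=Kx_k^*+2^{-k}s\,\xi_k\qquad\text{a.s.},\quad k\ge3n .
\]
The process $(x^*,u^*)$ is therefore linear in $(x_0,s)$, and so it is mean square continuous in $x_0$. From time $3n$ on it is an ESMS system with a geometrically decaying disturbance. Hence there is $T$ with $\|x_T^*\|_2\le1/4$ whenever $|x_0|=1$.

\emph{Step 3: a Lipschitz controller.} Apply Lemma~\ref{lem:approx} to $f_k$ with $S=\{|x_0|=1\}$. It yields $g_k$ with any prescribed accuracy $\varepsilon_k$ along the ideal trajectories, and with some Lipschitz constant $L_k$. Let $x_k$ be the trajectory under $g_0,\dots,g_{T-1}$ with the same noise and dither. Put $\Delta_k=\|x_k-x_k^*\|_2$. Since $w_k$ is independent of the current states and inputs, there is a constant $b$, depending only on the plant, with
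\[
\Delta_0=0,\qquad\Delta_{k+1}\le b\Big(\Delta_k+\varepsilon_k+L_k|H|\sum_{i\le k}\Delta_i\Big).
\]
Hence $\Delta_T\le\sum_{k<T}C_k\varepsilon_k$, where $C_k$ involves the Lipschitz constants only through $L_{k+1},\dots,L_{T-1}$. Choose $g_{T-1},g_{T-2},\dots,g_0$ in this order, with $C_k\varepsilon_k\le1/(4T)$. Then $\|x_T\|_2\le|x_0|/2$ on the unit sphere, and by homogeneity for all $x_0$.

\emph{Step 4: disturbances.} Repeat the controller with period $T$. In the $l$th block, compare the solution of (\ref{eq:dist}) with the undisturbed solution started at $x_{lT}$. Step~3 applies to the latter conditionally on $\mathcal F_{lT-1}$. Put $\sigma_i=\|d_i\|_2+\|v_i\|_2$. The Lipschitz property gives a constant $C$ such that
\begin{align*}
\|x_{(l+1)T}\|_2&\le\tfrac12\|x_{lT}\|_2+C\sum_{lT\le i<(l+1)T}\sigma_i,\\
\|x_k\|_2+\|u_k\|_2&\le C\|x_{lT}\|_2+C\sum_{lT\le i\le k}\sigma_i,\qquad lT\le k<(l+1)T .
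\end{align*}
Iterating these inequalities yields (\ref{eq:iss}).
\end{IEEEproof}

\subsection{Separation Theorem under Exact Detectability}

\begin{theorem}[Separation Theorem]\label{thm:sep}
Suppose that the plant (\ref{eq:sys}) is stabilizable and that $H_0\in\R^{m\times n}$ is exactly detectable. Then robust stabilization is admitted by

(i) some output matrix with $\nu$ rows;

(ii) $[H_0;C]$ for some $C$ with $r(r+2)$ rows.

\noindent If $H_0$ is exactly observable, it is also admitted by

(iii) a.e.\ output matrix with $\nu+1$ rows;

(iv) $[H_0;C]$ for a.e.\ $C$ with $(r+1)^2$ rows.

\noindent Conversely, for any plant (\ref{eq:sys}), if $H$ admits robust stabilization, then the plant is stabilizable and $H$ is exactly detectable.
\end{theorem}

\begin{IEEEproof}
Choose coordinates $x=(x^1,x^2,x^3)$ in which
\[
\mathcal W=\{x^3=0\},\qquad\mathcal W\cap\mathcal U(H_0)=\{x^2=0,\ x^3=0\}.
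\]
Then $A(w)$ is block upper triangular with blocks $A_{ij}(w)$. The third block of $B(w)$ and the first block of $H_0$ vanish. The system with matrix $A_{11}(w_k)$ is ESMS by exact detectability. The system with matrix $A_{33}(w_k)$ is ESMS because the plant is stabilizable and the input does not affect $x^3$. If $x^2$ is absent, the controller $u=0$ is therefore enough.

Otherwise consider the middle system
\[
x^2_{k+1}=A_{22}(w_k)x_k^2+B_2(w_k)u_k ,
\]
which is the system induced on $\mathcal W/(\mathcal W\cap\mathcal U(H_0))$. Its subspace $\mathcal W$ is its whole state space, and the middle block of $H_0$ is exactly observable for it. A stabilizing feedback for the full plant, started in $\mathcal W$, gives it a control of finite cost. So it is stabilizable by Lemma~\ref{lem:lq}.

Apply Theorem~\ref{thm:obs} to the middle system. In cases (i) and (ii), extend the new rows by zero on $x^1$ and $x^3$. In cases (iii) and (iv), $x^1$ is absent, and a null set of middle blocks corresponds to a null set of full matrices. In each case we obtain an output matrix $[\,0,\ H^{(2)},\ H^{(3)}\,]$ of the required kind, with $H^{(2)}$ reconstructing and exactly observable for the middle system. Use the controller of Proposition~\ref{prop:stab} for $H^{(2)}$.

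The component $x^3$ satisfies an estimate of the form (\ref{eq:iss}). It enters the middle system only through the admissible disturbances $A_{23}(w_k)x_k^3$ and $H^{(3)}x_k^3$. Hence $x^2$ and $u$ satisfy such an estimate, after increasing $\beta$ and $\lambda<1$. Finally, $x^1$ is an ESMS system whose disturbance is bounded in $\|\cdot\|_2$ by a multiple of $\|x^2_k\|_2+\|x_k^3\|_2+\|u_k\|_2+\|d_k\|_2$. This proves (\ref{eq:iss}).

For the converse, take $d=v=0$. Stabilizability follows from (\ref{eq:iss}) and Lemma~\ref{lem:lq}. If $x_0\in\mathcal U(H)$, then all outputs and inputs vanish by induction, so (\ref{eq:iss}) gives exact detectability.
\end{IEEEproof}

\begin{remark}
For an arbitrary plant, let $m$ be the least number of sensors that make it exactly observable. Then, for a.e.\ output matrix with $\nu+1$ rows, robust stabilization by output feedback is equivalent to stabilizability by state feedback. For a scalar noise, as in \cite{ZZC}, we have $\nu=m+2$.
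\end{remark}

\begin{example}\label{ex:lin}
Nonlinearity is essential. Let $n\ge2$ and
\[
x_{k+1}=2x_k+u_k+Gx_kw_k,
\]
where $G$ is diagonal with distinct entries in $(0,1)$. The feedback $u_k=-2x_k$ is stabilizing. The row $D=(1,\dots,1)$ is exactly observable, by the Vandermonde determinant. Since $DF=2D$, the matrix $[D;DG]$ is calibrating. By Propositions~\ref{prop:cal} and~\ref{prop:stab}, these two sensors admit robust stabilization for every $n$.

Now take any $H$ with fewer than $n$ rows, and any linear compensator with deterministic coefficients and zero initial state. If $0\ne x_0\in\Ker H$, induction gives $Ey_k=0$, $Eu_k=0$ and $Ex_k=2^kx_0$. So linear compensators need all $n$ sensors.
\end{example}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Lower Bounds on the Number of Sensors}\label{sec:low}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

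This section exhibits plants that are exactly observable from $m$ sensors but for which the whole state must be measured.

\subsection{Lower Bound for Observers}

The number $r(r+1)$ is the dimension of the group of affine transformations of the noise space $\R^r$. In the next plant, a small change of the state in any direction can be hidden by such a transformation.

\begin{theorem}\label{thm:lowobs}
Let $m,r\ge1$ and $\Lambda=\diag(1,\dots,r)$. Consider the system without input
\begin{equation}\label{eq:plant1}
z_{k+1}=2z_k,\qquad q_{k+1}=(2I+\Lambda)q_k+\Theta_kw_k,\qquad\Theta_{k+1}=2\Theta_k,
\end{equation}
with state $x=(z,q,\Theta)\in\R^m\times\R^r\times\R^{r\times r}$. Some $m$ sensors make it exactly observable. If $H$ has fewer than $m+r(r+1)$ rows, then no Borel estimates $\hat x_k(y_0,\dots,y_k)$ satisfy $E|x_k-\hat x_k|^2\to0$ for a.e.\ $x_0$. In particular, $\nu$ cannot be lowered in Theorem~\ref{thm:obs}(i) when $m\ge r$.
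\end{theorem}

\begin{IEEEproof}
Let $H_0x=z+(q^1+\dots+q^r)e_1$. If $(z,q,\Theta)\in\mathcal U(H_0)$, applying $(F-2I)^i$ shows that $(0,\Lambda^iq,0)\in\Ker H_0$ for all $i\ge1$. So $q=0$ for all elements of $\mathcal U(H_0)$. Applying $G_j$ then gives $\Theta e_j=0$, and finally $z=0$. Thus $H_0$ is exactly observable.

Let $\kappa=(\kappa_z,\kappa_q,\kappa_\Theta)$ be a unit vector in $\Ker H$. Suppose that estimates as in the statement exist, and let $R_k(x_0)=E|x_k-\hat x_k|^2$. By Fubini's theorem there is $x_0$, with $\Theta_0$ invertible, such that $R_k(x_0+t\kappa)\to0$ for $t=0$ and for a.e.\ $t$. For small $t$ define the invertible affine map
\[
\tau_t(w)=(\Theta_0+t\kappa_\Theta)^{-1}(\Theta_0w-t\Lambda\kappa_q).
\]
If $x_k$ solves (\ref{eq:plant1}) with noise $w_k$, then substitution shows that $x_k+2^kt\kappa$ solves it with noise $\tau_t(w_k)$. The two solutions have the same outputs, hence the same estimates. Put
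\[
\rho_t=\int\min\{\varphi(w),\ \varphi(\tau_t(w))\,|\det\nabla\tau_t|\}\,dw .
\]
Changing variables in $R_k(x_0+t\kappa)$ and using $|a|^2+|b|^2\ge|a-b|^2/2$, we get
\[
R_k(x_0)+R_k(x_0+t\kappa)\ge\tfrac12t^2(4\rho_t)^k .
\]
Affine changes of variables act continuously on $L^1(\R^r)$, so $\rho_t\to1$ as $t\to0$. The right side therefore diverges for all small $t\ne0$. This is a contradiction.
\end{IEEEproof}

The quadratic count is caused by the sensors being constant.

\begin{proposition}\label{prop:tv}
Let the matrices in (\ref{eq:sys}) depend arbitrarily on time, and let $y_i=H_ix_i$. Fix $k\ge n$. For a.e.\ choice of $H_{k-n},\dots,H_k\in\R^{(r+1)\times n}$, the entries of $x_k$ lie in the field $\R(Y_k)$.
\end{proposition}

\begin{IEEEproof}
Fix $\omega$ and follow the recursion (\ref{eq:Vrec}) from $\Ker H_{k-n}$, using the new output matrix at each step. Adding $\mathcal E_i$ raises the dimension by at most $r$. For a.e.\ $H_{i+1}$, intersecting with its kernel lowers the dimension by $r+1$, or to zero. So the space is zero at time $k-1$, and the first $r$ rows of $H_k$ keep it zero at time $k$. By Fubini's theorem, for a.e.\ choice of these rows this holds for a.e.\ $\omega$. Now apply Step~4 of Proposition~\ref{prop:gen}, with $h$ the last row of $H_k$.
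\end{IEEEproof}

\subsection{Lower Bound for Stabilization}

A controller has more power than an observer. It can steer $\Gamma_k$ close to a singular matrix and so gain arbitrarily much information in one step. A comparison of two trajectories is then not enough. We use instead a volume whose growth the controller cannot prevent.

\begin{theorem}\label{thm:lowstab}
Let $m,r\ge1$, and suppose that $\varphi$ is bounded below by a positive constant on a cube $\mathcal Q\subset\R^r$. Consider the plant
\begin{equation}\label{eq:plant2}
z_{k+1}=az_k+u_k^z,\qquad\Theta_{k+1}=a\Theta_k+u_k^\Theta+\tfrac12\diag(\Theta_kw_k),
\end{equation}
with state $x=(z,\Theta)\in\R^m\times\R^{r\times r}$ and input $u=(u^z,u^\Theta)$. It is stabilizable, and some $m$ sensors make it exactly observable. There is $a_0>1$, depending only on $r$ and $\varphi$, such that the following holds for $a\ge a_0$. If $H$ has fewer than $m+r^2$ rows, then
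\[
\sup_{|x_0|\le1}E|x_k|^2\to\infty
\]
for every controller $u_k=f_k(y_0,\dots,y_k,\xi)$ with $f_k$ Borel and $\xi$ a random element independent of the noise.
\end{theorem}

\begin{IEEEproof}
The feedback $u_k=-ax_k$ gives $E|x_{k+1}|^2\le\frac14E|x_k|^2$. Let $H_0x=z+(\mathrm{trace}\,\Theta)e_1$. Then $H_0G_iG_jx=\frac14\Theta_{ij}e_1$, so $H_0$ is exactly observable.

Let $0\ne\kappa=(\kappa_z,\kappa_\Theta)\in\Ker H$. If $\kappa_\Theta=0$, the closed-loop trajectories from $0$ and from $\kappa$ differ by $a^k\kappa$, and we are done. Otherwise normalize $|\kappa_\Theta|=1$.

\emph{Step 1: an auxiliary problem.} For a bounded interval $\mathcal I$ and a matrix $Z$, let $t$ be uniform on $\mathcal I$ and independent of the noise. Consider
\[
\Theta_0=\Theta(t):=Z+t\kappa_\Theta,\qquad\zeta_k=\Theta_kw_k,\qquad\Theta_{k+1}=a\Theta_k+U_k+\tfrac12\diag(\zeta_k),
\]
where $U_k$ is any Borel function of $\zeta_0,\dots,\zeta_{k-1}$. Put
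\[
\Psi(\mathcal I,Z)=\int_{\mathcal I}|\det\Theta(t)|\,dt,\qquad\theta=\frac2{r+1}.
\]
We shall prove that
\begin{equation}\label{eq:claim}
E|\Theta_k|^2\ge c_0(c_1a^\theta)^k\,\Psi(\mathcal I,Z)^\theta .
\end{equation}
Here and below, $c,c_0,c_1,c_2$ are positive constants that depend only on $r$ and $\varphi$, and $c$ may change from line to line.

This implies the theorem. Start (\ref{eq:plant2}) at $(0,\varepsilon I)+t\kappa$, with $t$ uniform on $[0,\varepsilon]$ and $\varepsilon$ so small that $|x_0|\le1$. Then $\Psi>0$. The vector $x_k-a^kt\kappa$, and hence $y_k$, is determined by the past inputs and $\zeta_0,\dots,\zeta_{k-1}$. So for each fixed $\xi$ the controller is one of those in the auxiliary problem. It remains to choose $a_0>1$ with $c_1a_0^\theta>1$.

\emph{Step 2: polynomial estimates.} For polynomials of degree at most $2r$ on $\mathcal I\times\mathcal Q$, we use three facts. Each reduces to $\mathcal I=[0,1]$ by an affine change of $t$.
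\begin{itemize}
\item[(a)] The mean of $|f|$ is at least $c\max|f|$. Also, $\max|f|\ge c\max|f_*|$, where $f_*$ is the part of $f$ that is homogeneous of degree $r$ in $w$.
\item[(b)] If $f_1,\dots,f_r$ have degree at most two, then $\max|f_1\cdots f_r|\ge c\prod_i\max|f_i|$.
\item[(c)] We have $|f|\ge c\max|f|$ on at least three quarters of $\mathcal I\times\mathcal Q$.
\end{itemize}
Fact (a) is the equivalence of norms in finite dimension. Facts (b) and (c) follow from the compactness of the unit sphere, since a product of nonzero polynomials is nonzero and a nonzero polynomial vanishes only on a null set.

\emph{Step 3: the induction.} We prove (\ref{eq:claim}) for all $\mathcal I$, $Z$ and all controllers. For $k=0$, put $b_0=\sup_{\mathcal I}|\Theta(t)|$. Then $|\mathcal I|\le2b_0$ and $\Psi\le2b_0^{r+1}$, while $E|\Theta_0|^2\ge cb_0^2$ by (a). This gives (\ref{eq:claim}) for $k=0$.

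Assume (\ref{eq:claim}) for $k$. We may suppose that $\Psi=\Psi(\mathcal I,Z)>0$. On the set
\[
\mathcal S=\{(t,\zeta):t\in\mathcal I,\ \det\Theta(t)\ne0,\ \Theta(t)^{-1}\zeta\in\mathcal Q\},
\]
the density of $(t,\zeta_0)$ is at least $c/(|\mathcal I|\max_{\mathcal I}|\det\Theta|)$, which is at least $c/\Psi$ by (a). By Cramer's rule, each section $\mathcal S_\zeta$ is described by the signs of $2r+1$ polynomials in $t$ of degree at most $r$. So, up to finitely many points, it is a disjoint union of at most $n_0=n_0(r)$ intervals $\mathcal I'$.

The first control $U_0$ is a constant. Put
\[
Z_\zeta=aZ+U_0+\tfrac12\diag(\zeta),\qquad\Delta(t,\zeta)=\det(Z_\zeta+at\kappa_\Theta).
\]
If $\zeta_0=\zeta$ is fixed and $t$ is uniform on $\mathcal I'$, then the evolution from time $1$ is the auxiliary problem for $(a\mathcal I',Z_\zeta)$. Its volume is $\Psi(a\mathcal I',Z_\zeta)=a\int_{\mathcal I'}|\Delta|\,dt$. The density bound and the induction hypothesis give
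\begin{equation}\label{eq:step}
E|\Theta_{k+1}|^2\ge c_0(c_1a^\theta)^k\,\frac{c\,a^\theta}{\Psi}\,J,\qquad
J=\int\sum_{\mathcal I'}|\mathcal I'|\Big(\int_{\mathcal I'}|\Delta(t,\zeta)|\,dt\Big)^{\theta}d\zeta .
\end{equation}

\emph{Step 4: $J\ge c\Psi^{1+\theta}$.} Let $b_i=\max_{\mathcal I\times\mathcal Q}|(\Theta(t)w)_i|$ and $b=b_1\cdots b_r>0$. The projection of $\mathcal S$ to the $\zeta$-space lies in a box of volume $2^rb$. Whatever $U_0$ is, the part of degree $r$ in $w$ of the polynomial $\Delta(t,\Theta(t)w)$ is
\[
2^{-r}\prod_{i=1}^r(\Theta(t)w)_i .
\]
By (a) and (b), $\max|\Delta(t,\Theta(t)w)|\ge cb$. By (c), on at least half of $\mathcal I\times\mathcal Q$ we have both
\[
|\Delta(t,\Theta(t)w)|\ge cb\qquad\text{and}\qquad|\det\Theta(t)|\ge c\Psi/|\mathcal I| .
\]
The map $(t,w)\mapsto(t,\Theta(t)w)$ sends this set to a subset $\mathcal S^0\subset\mathcal S$ of volume at least $c_2\Psi$, on which $|\Delta|\ge cb$.

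Call an interval $\mathcal I'$ of $\mathcal S_\zeta$ long if
\[
|\mathcal I'\cap\mathcal S^0_\zeta|\ge\frac{c_2\Psi}{2^{r+1}n_0b}.
\]
The intervals that are not long carry at most $c_2\Psi/2$ of the volume of $\mathcal S^0$. Hence the long intervals satisfy $\int\sum|\mathcal I'|\,d\zeta\ge c_2\Psi/2$. On each long interval, $\int_{\mathcal I'}|\Delta|\,dt\ge c\Psi$. Thus $J\ge c\Psi^{1+\theta}$.

The constants $c$ here and in (\ref{eq:step}) do not depend on $c_1$. Taking $c_1$ to be their product closes the induction.
\end{IEEEproof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Additional Comments}\label{sec:com}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

The following points are not settled here.

\begin{itemize}
\item[(i)] For observers and $m\ge r$, the worst-case number of sensors is exactly $m+r(r+1)$. For $m<r$ it lies between $m+r(r+1)$ and $r(r+2)$. For stabilization, $m\ge r$ and noise as in Theorem~\ref{thm:lowstab}, it lies between $m+r^2$ and $m+r(r+1)$.

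\item[(ii)] The extra row in the ``almost every'' statements only removes a finite ambiguity. We do not know whether it is needed. Nor do we know whether Theorem~\ref{thm:sep}(iii) holds under exact detectability alone.

\item[(iii)] The proof of Proposition~\ref{prop:stab} gives no bound on the Lipschitz constants or on the gain $\beta$ in (\ref{eq:iss}). For a fixed degree of $\pi$, the search for each $g_k$ is a convex problem, but we have no bound on the degree.

\item[(iv)] The density of the noise is used to avoid algebraic hypersurfaces. Noises with atoms, such as packet losses and Markov jumps, are not covered. Neither is the stabilization of time-varying plants under the uniform detectability of \cite{ZZC}.
\end{itemize}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Conclusion}\label{sec:con}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

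We have considered time-invariant linear systems with $r$ unmeasured multiplicative noises that are i.i.d.\ and have a density. For such systems, exact observability and exact detectability regain their classical roles in synthesis once $m$ sensors are replaced by $\max\{m,r\}+r(r+1)$ suitable ones. Exact observability then yields a finite-time observer for almost every initial state and input. Exact detectability and stabilizability yield a robust nonlinear output feedback. The count does not depend on the dimension of the plant. It is optimal for observers when $m\ge r$, and its leading term $r^2$ is also necessary for stabilization, for instance under Gaussian noise.

\end{document}
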